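# Learning Efficiently Decidable Languages from Simple Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis (2001) proved that regular languages can be learned in polynomial time from positive examples drawn according to the Solomonoff-Levin distribution conditioned on the target. He asked how far this model reaches, and whether a practicable distribution could replace the uncomputable one. Our main result is that *every class of languages with a polynomial-time membership test is learnable from simple positive examples, exactly up to any prescribed length*. The learner runs in polynomial time and uses a nearly linear number of examples. This covers all context-free grammars and all Boolean circuits. When no length is prescribed, we characterize, under mild assumptions on the representations, the classes that are exactly learnable for every reference machine. We also show that learnability from simple examples can depend on that machine. Finally, context-free grammars remain PAC learnable from positive examples under an efficiently samplable universal distribution.

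**Keywords:** grammatical inference, positive examples, Kolmogorov complexity, context-free languages, list decoding

## 1. Introduction

A theory of language acquisition should explain how a rich grammar can be found quickly from correct sentences alone. Two obstacles stand in the way. Correct sentences never contradict a grammar that is too general, and for this reason even the regular languages cannot be identified from arbitrary positive data (Gold, 1967). Distribution-free learning from such data is also severely limited (see Ben-David et al., 2026). The second obstacle is computational. Under cryptographic assumptions, finite automata cannot be learned efficiently from labelled examples (Kearns & Valiant, 1994), and context-free grammars cannot be learned even when membership queries are added (Angluin & Kharitonov, 1995).

Three lines of work are relevant here.

- An ideal learner based on Kolmogorov complexity overcomes overgeneralization for every computable source of sentences (Chater & Vitányi, 2007; Hsu, Chater & Vitányi, 2013). This learner is not computable.
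- Efficient learners exist for subclasses of grammars with strong substitution properties (Clark & Eyraud, 2007; Kuriyama, 2026).
- One may assume that simple examples are frequent (Li & Vitányi, 1991). In the PACS model of Denis, D'Halluin and Gilleron (1996), a word $x$ has probability proportional to $2^{-K(x\mid r)}$, where $r$ represents the target. Deterministic automata are learnable in this model from labelled examples (Parekh & Honavar, 2001; see also Castro & Guijarro, 2000). Denis (2001) proved that positive examples suffice for them.

Denis left four questions open. Which classes beyond the regular languages can be learned, and are the context-free languages among them? Does the restriction to positive examples prevent *collusion*, that is, the transmission of a code for the target? Does PACS learnability depend on the reference machine that defines $K$? Can a practicable distribution be used? We answer them as follows.

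1. *Every class with a polynomial-time membership test is learnable from simple positive examples, exactly up to any prescribed length* (Theorem 1). The size of the target need not be known. For context-free grammars the length bound cannot be removed.
2. Contrary to what Denis expected, positive examples do not prevent collusion. Unless the target has very few short words, they reveal *all* short simple strings, including those outside the language (Proposition 1).
3. For the usual families of automata, and for grammars of polynomial thickness, exact learning without a length bound is possible for every reference machine if and only if distinct languages differ on a word of polynomial length (Theorem 2). Nondeterministic automata are PACS learnable for one reference machine and not for another (Theorem 3).
4. Context-free grammars are PAC learnable from the positive examples of an efficiently samplable universal distribution, with no length bound (Theorem 4).

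The first words of the target are simple, so the learner sees them and knows their ranks. Their frequencies therefore show which small integers are simple. We attach to every string a set of small integers, its *signature*, and recover the strings whose whole signature is frequent. This gives a short list containing a correct grammar.

The list may also contain overgeneral grammars. We prove that everything in it is simple. The first counterexample to each wrong grammar is then simple too, and a second decoding recovers it. It remains to label the recovered strings. For this we use Denis's principle that a simple string which fails to appear is not in the language.

Encoding a target in unrestricted examples is a known device. Denis discusses it, and Medvedev et al. (2026) use it to learn circuits from a specially designed training distribution. In our setting the examples must belong to an unknown language, and the distribution cannot be designed: it carries wrong grammars along with the right one. Our signatures are concatenated codes of the kind used in group testing (Kautz & Singleton, 1964; Indyk, Ngo & Rudra, 2010). Decoding candidates from information about Kolmogorov complexity and then selecting among them is also the pattern of hardness proofs by Hirahara (2020).

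Section 3 constructs the signatures and Section 4 recovers the simple strings. The main theorem is proved in Section 5. Sections 6 and 7 treat unbounded lengths and samplable distributions.

## 2. Preliminaries

### 2.1. Languages and representations

Let $\Sigma=\{0,1\}$. Words are ordered by length and then lexicographically. This order is written $\prec$, and "first" refers to it. We write $L^{\le m}$ for the set of words of $L$ of length at most $m$, and $\Delta$ for symmetric difference. Logarithms are in base 2.

A *representation scheme* consists of a set of strings called *names*, recognizable in polynomial time, and a language $L_r$ for each name $r$. Membership of $x$ in $L_r$ must be decidable in time polynomial in $|r|+|x|$. The length of a shortest name of $L$ is $size(L)$.

A scheme *has lists* if every finite subset of one of its languages, given as a list, can be turned into a name of that subset in polynomial time. Automata, context-free grammars, DNF formulas and circuits have lists.

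Unless stated otherwise, $L=L_r$ is a nonempty target and $x_0\prec x_1\prec\cdots$ are its words.

### 2.2. Kolmogorov complexity

A *reference machine* is an additively optimal prefix machine $U$. The complexity $K(x\mid r)$ is the length of a shortest program $\pi$ with $U(\pi,r)=x$. We use the following standard facts (Li & Vitányi, 2008).

- For every $r$, the sum of $2^{-|\pi|}$ over halting programs is at most 1. In particular $\sum_x2^{-K(x\mid r)}\le1$.
- Descriptions can be concatenated and passed, together with $r$, to a fixed partial computable function at a cost of $O(1)$ bits. An integer $j\ge1$ costs $2\log j+O(1)$ bits.
- Suppose that a set with at most $s$ elements can be enumerated, and $s$ computed, from $r$ and the data already described. Then each element costs $\log s+O(1)$ further bits.
- (Kraft-Chaitin.) Suppose that requests $(x,j)$ are enumerated uniformly in $r$, with $\sum2^{-j}\le1$. Then some prefix machine has, with condition $r$, one program of length $j$ and output $x$ for each request, and no other halting programs.

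Constants may depend on the scheme and on $U$, but never on the target. As in Denis (2001), algorithms may use these constants.

### 2.3. Learning from simple examples

Let $\mathbf m_r$ be the probability distribution proportional to $2^{-K(x\mid r)}$, and let $\mu_r$ be $\mathbf m_r$ conditioned on $L_r$. Since $K(x_0\mid r)=O(1)$, there is a constant $c_0\ge1$ such that $\mathbf m_r(L)\ge1/c_0$ and

$$2^{-K(x\mid r)}\le\mu_r(x)\le c_0\,2^{-K(x\mid r)}\qquad(x\in L).\tag{1}$$

**Definition 1** (Denis, 2001). A scheme is *probably exactly (PEC) learnable from simple positive examples* if some algorithm has the following property for every name $r$ of a nonempty language. Given $\delta\in(0,1]$, a bound $l\ge size(L_r)$ and independent examples from $\mu_r$, it runs in time polynomial in $l$ and $1/\delta$, and outputs a name of $L_r$ with probability at least $1-\delta$.

In *PACS learning*, the examples are drawn from $\mathbf m_r$ and labelled. The algorithm also receives $\epsilon$, may take time polynomial in $1/\epsilon$, and must output with probability at least $1-\delta$ a name $h$ with $\mathbf m_r(L_h\Delta L_r)\le\epsilon$.

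Drawing an example takes one step, and the example is read from left to right at one step per letter. Our algorithms discard examples that are too long. Our impossibility results also cover learners that use the prefixes of such examples.

All our decoding starts with the following procedure.

> **Algorithm $\mathcal F$**
>
> **Input:** integers $m,M$ and positive numbers $\rho,\theta,\delta$ with $\rho\le\theta$
>
> 1. Draw $N=\lceil6\rho^{-1}\ln(2M/\delta)\rceil$ examples.
> 2. Sort the distinct examples of length at most $m$ as $y_0\prec y_1\prec\cdots$.
> 3. If there are fewer than $M$ of them, return them as a *table*.
>
> **Output:** otherwise, $Y=\{i<M: y_i\text{ was drawn at least }\theta N\text{ times}\}$

Note that $|Y|\le1/\theta$ always holds.

**Lemma 1.** *Let the examples follow a distribution $\mu$ on $L$ such that $\mu(x_i)\ge\rho$ for all $i<\min(M,|L^{\le m}|)$. With probability at least $1-\delta$, algorithm $\mathcal F$ returns the table $L^{\le m}$ if $|L^{\le m}|<M$, and otherwise a set $Y$ with*

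$$\{i<M:\mu(x_i)\ge2\theta\}\subseteq Y\subseteq\{i<M:\mu(x_i)\ge\theta/2\}.$$

**Proof:** Each word in the hypothesis is missed with probability at most $e^{-\rho N}$. If none is missed, then $y_i=x_i$ for all these indices. By the Chernoff bounds, a word of probability at least $2\theta$, or less than $\theta/2$, falls on the wrong side of the threshold with probability at most $e^{-\theta N/6}$. There are at most $2M$ bad events, each of probability at most $\delta/(2M)$. □

## 3. Signatures

We need the following theorem of Guruswami and Sudan (1999). Given a set $Z\subseteq\mathbb F_q^2$ and integers $n\ge1$ and $t>\sqrt{n|Z|}$, one can list all polynomials of degree at most $n$ whose graphs contain at least $t$ points of $Z$, in time polynomial in $q$ and $|Z|$.

**Definition 2.** Let $n,b\ge2$ be integers. Let $q$ be the least prime with $q\ge16bn$, let $d=\lceil\log q\rceil$, and let $p$ be the least prime with $p\ge4bd$.

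For $w\in\Sigma^{\le n}$, let $P_w\in\mathbb F_q[X]$ have the bits of $w1$ as coefficients, in order of increasing degree. For $y\in\mathbb F_q$, let $Q_y\in\mathbb F_p[X]$ have the $d$ binary digits of $y$ as coefficients. The *signature* of $w$ is

$$\Gamma(w)=\{(a,z,Q_{P_w(a)}(z)):a\in\mathbb F_q,\ z\in\mathbb F_p\}.$$

We number the triples lexicographically. A signature is then a set of $s=qp$ integers in $\{0,\dots,M-1\}$, where

$$M=qp^2=O(nb^3\log^2(nb)).$$

For a set $Y$ of such integers, put $D(Y)=\{w\in\Sigma^{\le n}:\Gamma(w)\subseteq Y\}$. The map $D$ is monotone.

**Lemma 2.** *If $|Y|\le bs$, then $|D(Y)|<8b$, and $D(Y)$ can be computed in time polynomial in $n$ and $b$.*

**Proof:** We use one counting fact twice. Suppose that $j$ sets have $t$ elements each, that any two share at most $e\ge1$ elements, and that $t\ge je$. Then their union has at least $jt-\binom j2e>jt/2$ elements.

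Let $Y_a=\{(z,z'):(a,z,z')\in Y\}$. Fewer than $q/2$ values of $a$ have $|Y_a|>2bp$. Choose $t=\lceil q/2\rceil$ values with $|Y_a|\le2bp$. Let $Z$ consist of the pairs $(a,y)$ such that $a$ is chosen and $Y_a$ contains the graph of $Q_y$. This set can be computed by exhaustive search.

The graphs of the $Q_y$ have $p\ge4bd$ points each, and any two share at most $d$. Any $4b$ of them therefore cover more than $2bp$ points. It follows that $|Z|<4bt$.

If $w\in D(Y)$, the graph of $P_w$ contains $t$ points of $Z$. Two such graphs share at most $n$ points, and $t\ge8bn$. Thus $8b$ of them would cover more than $4bt$ points of $Z$, which is impossible.

Finally, $n|Z|<4bnt<t^2$. The Guruswami-Sudan algorithm therefore lists all these polynomials, and we keep those of the form $P_w$ with $\Gamma(w)\subseteq Y$. □

## 4. Recovering simple strings from positive examples

Let $n=2^\nu$ with $\nu\ge2$, and put

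$$S_k=\{w\in\Sigma^{\le n}:K(w\mid r)\le k\}.$$

This set has at most $2^k$ elements. They need not belong to $L$.

**Proposition 1.** *There are an integer $c_1$ and an algorithm $\mathcal R$ with the following properties. On input $n,m,\delta$ and an integer $k\ge\log\nu$, it draws $n2^{O(k)}\log(2/\delta)$ examples from $\mu_r$ and runs in time polynomial in $n,m,2^k$ and $\log(2/\delta)$. With probability at least $1-\delta$ it returns*

- *either the table $L^{\le m}$, which then has at most $n2^{O(k)}$ words,*
- *or a set $H$ with $S_k\subseteq H\subseteq S_{c_1k}$.*

**Proof:** We use signatures with parameters $n$ and $b=2^\beta$, where $\beta$ will be fixed below. Put

$$Y^+=\{i<M:x_i\text{ exists and }2^{-K(x_i\mid r)}\ge1/(bs)\}.$$

There is a constant $c$ such that, with $\Lambda=2\log\nu+2\log\beta+c$, the following bounds hold (the first two whenever $x_i$ exists):

$$K(x_i\mid r)\le\log M+\Lambda\qquad(i<M),\tag{2}$$

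$$K(x_i\mid r)\le K(w\mid r)+\log s+\Lambda\qquad(w\in\Sigma^{\le n},\ i\in\Gamma(w)),\tag{3}$$

$$K(w\mid r)\le\beta+\Lambda\qquad(w\in D(Y^+)).\tag{4}$$

Indeed, $x_i$ is computable from $r$ and $i$. For (2) we describe $\nu$, $\beta$ and $i$. For (3) we describe $\nu$, $\beta$, $w$ and the position of $i$ in $\Gamma(w)$.

For (4), observe that $|Y^+|\le bs$, so that $|D(Y^+)|<8b$ by Lemma 2. The set $Y^+$ can be enumerated from $r,\nu,\beta$ by running all programs in parallel. Hence so can $D(Y^+)$: output $w$ as soon as its whole signature has appeared. We describe $\nu$, $\beta$ and the position of $w$ in this enumeration.

Since $1\le\log\nu\le k$, we can fix $\beta=c'k$, with $c'$ a large enough integer constant, so that

$$k+\Lambda+\log(4c_0)\le\beta.\tag{5}$$

Algorithm $\mathcal R$ runs $\mathcal F$ with $\rho=1/(bM)$ and $\theta=2c_0/(bs)$. If it gets a table, it returns that table. Otherwise $|Y|\le bs$, and it returns $H=D(Y)$. Since $\nu\le2^k$, we have $M=n2^{O(k)}$, and the resource bounds follow.

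By (1), (2) and (5), Lemma 1 applies. Suppose that its conclusion holds and that a set $Y$ is returned. For $w\in S_k$ and $i\in\Gamma(w)$, inequalities (1), (3) and (5) give

$$\mu_r(x_i)\ge\frac{2^{-k-\Lambda}}{s}\ge\frac{4c_0}{bs}=2\theta.$$

Thus $\Gamma(w)\subseteq Y$, and $S_k\subseteq H$.

Conversely, $i\in Y$ implies $\mu_r(x_i)\ge c_0/(bs)$, and hence $i\in Y^+$ by (1). Therefore $H\subseteq D(Y^+)$. By (4) and (5), every element of $H$ has complexity at most $2\beta$. Take $c_1=2c'$. □

## 5. Learning all efficiently decidable classes

Say that a name $h$ is *correct up to $n$* if $L_h^{\le n}=L^{\le n}$. Let $h^*$ be the first such name. It is computable from $r$ and $\nu$, and $|h^*|\le size(L)$. For a name $h$ with $L_h\ne L$, let $z_h$ be the first word of $L_h\Delta L$. It is computable from $r$ and $h$. So there is a positive integer $c_2$ such that

$$K(h^*\mid r)\le2\log\nu+c_2,\qquad K(z_h\mid r)\le K(h\mid r)+c_2.\tag{6}$$

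> **Algorithm $\mathcal B$**
>
> **Input:** $n=2^\nu\ge4$, $m\ge n$, $\delta$
>
> 1. Put $k_1=\lceil2\log\nu\rceil+c_2$, $k_2=c_1k_1+c_2$ and $k_3=c_1k_2$.
> 2. Run $\mathcal R$ with $k=k_1$ and with $k=k_2$, each time with failure probability $\delta/3$. If a run returns a table, return that table. Otherwise call the results $H_1$ and $H_2$.
> 3. Draw $\lceil2^{k_3}\ln(3\cdot2^{k_3}/\delta)\rceil$ new examples. Label a word of $H_2$ positive if it was drawn, and negative otherwise.
>
> **Output:** the first name in $H_1$ consistent with these labels, or "none" if there is no such name

**Proposition 2.** *Algorithm $\mathcal B$ draws $n\nu^{O(1)}\log(2/\delta)$ examples and runs in time polynomial in $m$ and $\log(2/\delta)$. There is an integer $c_3$ such that, with probability at least $1-\delta$, one of the following holds:*

- *it returns the table $L^{\le m}$, which has fewer than $n\nu^{c_3}$ words;*
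- *it returns $h^*$;*
- *it returns "none", and $|h^*|>n$.*

**Proof:** The numbers $k_1,k_2,k_3$ are $O(\log\nu)$. This gives the resource bounds and the size of a table. Suppose that both runs of $\mathcal R$ succeed and that neither returns a table.

We have $H_2\subseteq S_{k_3}$. Hence $H_2\cap L$ has at most $2^{k_3}$ words, each of probability at least $2^{-k_3}$. With probability at least $1-\delta/3$ they are all drawn in step 3, and then all labels are right.

In that case every name correct up to $n$ is consistent with the labels. Let $h\in H_1$ be a name that is not correct up to $n$. Then $|z_h|\le n$. Also $K(h\mid r)\le c_1k_1$, so (6) gives $z_h\in S_{k_2}\subseteq H_2$. Thus $h$ is inconsistent with the labels.

The consistent names of $H_1$ are therefore exactly those correct up to $n$. If $|h^*|\le n$, then $h^*\in S_{k_1}\subseteq H_1$ by (6), and $h^*$ is returned. Otherwise $H_1$ contains no consistent name. □

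**Theorem 1.** *For every representation scheme and every reference machine, there is an algorithm with the following property. Let it receive $m\ge2$, $\delta$ and examples from $\mu_r$, where $r$ is any name of a nonempty language $L$. Put $\ell=m+size(L)$. With probability at least $1-\delta$, the algorithm*

1. *draws $\ell(\log\ell)^{O(1)}\log(2/\delta)$ examples and halts in time polynomial in $\ell$ and $\log(2/\delta)$;*
2. *outputs either the list of the words of $L^{\le m}$, or a name $h$ with $|h|\le size(L)$ and $L_h^{\le m}=L^{\le m}$.*

**Proof:** Run $\mathcal B(2^\nu,2^\nu,\delta/\nu^2)$ for successive values of $\nu$, starting at $\max(2,\lceil\log m\rceil)$, until the answer differs from "none". If the answer is a table, keep its words of length at most $m$.

Since $\sum_{\nu\ge2}\nu^{-2}<1$, all runs succeed with probability at least $1-\delta$. The search then stops no later than the first run with $2^\nu\ge size(L)$, and Proposition 2 gives both claims. □

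**Corollary 1.** *From simple positive examples of a context-free language $L$, one can find in polynomial time, with high probability, a context-free grammar that agrees with $L$ on all words of length at most $m$. Boolean circuits and DNF formulas are PEC learnable from simple positive examples.*

**Proof:** These schemes have lists. A circuit or formula whose name lists its variables and has length at most $l$ accepts only words of length at most $l$. For the second claim, take $m=\max(2,l)$ and stop the algorithm if it exceeds its time bound. □

### 5.1. Miscellaneous remarks

- The number of examples in Theorem 1 is optimal up to logarithmic factors. Let the names be bit vectors of length $n=2^\nu$ describing subsets of $\Sigma^\nu$. There are only $n^N$ sequences of $N$ examples. Success with probability $1/2$ on all nonempty targets therefore requires $n^N\ge(2^n-1)/2$, that is, $N=\Omega(n/\log n)$.
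- The length bound is necessary for context-free grammars, whatever the reference machine. The languages $\{0^{2^j}\}$ and $\{0^{2^j}1\}$ have grammars with $O(j)$ rules, but telling their examples apart takes $2^j$ steps.
- The programs in Sections 4 and 5 use $r$ only to decide membership in $L$. Theorem 1 therefore also holds when $K(\cdot\mid r)$ is replaced by complexity relative to an oracle for $L$. Hiding the grammar from the source does not prevent collusion.

## 6. Exact learning without a length bound

### 6.1. A characterization

**Definition 3.** A scheme is *tame* if

1. it has lists;
2. a computable function maps each name to a longer name of the same language;
3. there is a polynomial $g$ with nonnegative integer coefficients such that, for all $r,u,N$, the first $N$ words of $L_r\cap u\Sigma^*$ (all of them, if there are fewer) have length at most $g(|r|,|u|,N)$.

A scheme is *separated* if there is a polynomial $f$ such that any two distinct languages of size at most $l$ differ on a word of length at most $f(l)$.

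A grammar has *thickness* at most $\tau$ if each nonterminal derives a word of length at most $\tau$ (Wakatsuki & Tomita, 1993).

**Lemma 3.** *Let $L$ have a grammar in Chomsky normal form with $v$ nonterminals and thickness at most $\tau$. The first $N$ words of $L\cap u\Sigma^*$ have length at most $B+2v\tau N$, where $B=(|u|+1)(v\tau+1)$.*

**Proof:** It suffices to show that each $x\in L\cap u\Sigma^*$ longer than $B$ can be shortened, within this set, by between 1 and $2v\tau$ letters. A word longer than $B+2v\tau N$ then has at least $N$ predecessors.

In a derivation tree of $x$, follow the path to the letter in position $|u|+1$. Each binary step leaves a subtree on the left or on the right. At most $|u|$ steps leave one on the left.

If a right subtree yields more than $\tau$ letters, it has a node whose yield has length in $(\tau,2\tau]$. Replace that yield by one of length at most $\tau$.

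Otherwise there are more than $(|u|+1)v$ right subtrees. Some $v$ consecutive steps therefore all leave their subtree on the right. Two of the corresponding $v+1$ nodes carry the same nonterminal. Removing the part between them deletes between 1 and $v\tau$ letters and preserves the prefix $u$. □

It follows that deterministic, unambiguous and nondeterministic finite automata form tame schemes, and so do linear grammars. Prefix trees provide the lists, and useless states or rules provide longer names. The scheme of all context-free grammars in Chomsky normal form is tame when a name includes a bound on the thickness in unary.

Long distinguishing words are a known obstacle to polynomial teaching sets (de la Higuera, 1997). They are the only obstacle in the present model.

**Theorem 2.** *A tame scheme is PEC learnable from simple positive examples for every reference machine if and only if it is separated.*

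**Proof:** Suppose that the scheme is separated. Let $n=2^\nu$ be the least power of two with $n\ge\max(4,l,f(l))$. Run $\mathcal B$ with $m=\max(n,g(l,0,n\nu^{c_3}))$, and assume that it succeeds. It does not answer "none". If it returns $h^*$, then $|h^*|\le l$, and $L_{h^*}=L$ by separation. If it returns a table, this table has fewer than $n\nu^{c_3}$ words. By condition 3 it is the whole of $L$, and we turn it into a name.

Now suppose that the scheme is not separated. Starting from any reference machine $U$, we construct a reference machine $V$ for which learning fails.

*Choice of targets.* For each $k\ge1$ there are an integer $l$ and distinct languages $L,L'$ of size at most $l$ that agree up to length $t+g(l,t,N)$, where

$$t=(l+2)^k,\qquad N=2t.$$

Such a pair can be found effectively from $k$, by searching for two names and a word on which they differ. Both languages are nonempty, since they agree up to length $g(l,0,1)$. By condition 2 we can compute names $r_k,r'_k$ for them with $|r_1|<|r'_1|<|r_2|<\cdots$. These names can be recognized effectively, and each determines $k$.

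Fix $k$. For $u\in\Sigma^t$, put $F_u=L\cap u\Sigma^*$ and $F'_u=L'\cap u\Sigma^*$. By condition 3 there are two cases, and we can decide which one holds. Either $F_u=F'_u$ has fewer than $N$ words, or the two sets have the same first $N$ words. In the second case we call $u$ *large* and write $C_u$ for the set of these $N$ words.

*Balancing the weights.* We build weight functions $\omega,\omega'$ on $\Sigma^*$ whose nonzero values are powers of two. Initially both give one common positive value to the words of $C=\bigcup_uC_u$, with total at most 1, and vanish elsewhere. Write $A_u=\omega(F_u)$ and $A'_u=\omega'(F'_u)$.

Enumerate the halting programs of $U$ with condition $r_k$. When a program $\pi$ outputs $x$, perform two steps.

1. Raise each of $\omega(x)$ and $\omega'(x)$ to $2^{-|\pi|}$ if it is smaller.
2. For each large $u$, while $(1+1/N)A_u<A'_u$, double $\omega$ at a word of $C_u$ where it is least. Do the same with the two sides exchanged.

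A doubling of $\omega$ adds at most $A_u/N$ to $A_u$, so it leaves $\max(A_u,A'_u)$ unchanged. It adds at least the initial value, so the loop ends. The same holds for $\omega'$. After each stage, and hence in the limit, $A_u$ and $A'_u$ are within a factor $1+1/N$ of each other.

Step 1 increases $\sum_{u\text{ large}}\max(A_u,A'_u)$ by at most $2^{-|\pi|}$. This sum therefore never exceeds 2. Outside $C$, both weights converge to $2^{-K(x\mid r_k)}$. Each function thus has total weight at most 3, and each value changes finitely often. From now on $\omega,\omega'$ denote the limits.

*The machine.* Whenever the first weight of $x$ takes a new positive value $2^{-j}$, issue the request $(x,j+3)$ for condition $r_k$. Treat the second weight and $r'_k$ in the same way. The requests for either condition have total weight at most $2\cdot3/8<1$. Let $V$ serve these requests by the Kraft-Chaitin theorem, and behave as $U$ on all other conditions. Then

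$$2^{-K_V(x\mid r_k)}=\omega(x)/8,\qquad2^{-K_V(x\mid r'_k)}=\omega'(x)/8.$$

Both weights are at least $2^{-K(x\mid r_k)}$. Moreover $K(x\mid r_k)\le K(x\mid r'_k)+O(1)$, since $r'_k$ is computable from $r_k$. So $V$ is additively optimal.

*Failure of learning.* The *view* of a word $x$ is its prefix of length $\min(|x|,t)$. For a given view, compare the $\omega$-weight of the words of $L$ having this view with the $\omega'$-weight of the words of $L'$ having it. The two are equal unless the view is a large $u$, and then they are within a factor $1+1/N$.

After normalization, the probabilities of a view under $\mu_{r_k}$ and $\mu_{r'_k}$ are within a factor $(1+1/N)^2$. For a sequence of $t$ views, the factor is at most $(1+1/N)^{2t}<3$.

Take any polynomial-time learner and $\delta=1/4$. For large $k$ it runs for at most $t$ steps on input $l$, so it sees at most $t$ views. If it names $L$ with probability at least $3/4$ under $\mu_{r_k}$, then it names $L$ with probability greater than $1/4$ under $\mu_{r'_k}$. It therefore fails on one of the two targets. □

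**Corollary 2.** *For every reference machine, unambiguous finite automata are PEC learnable from simple positive examples. So is every tame scheme that is learnable in the model of Goldman and Mathias (1996) from labelled teaching sets of polynomial total length.*

**Proof:** Inequivalent unambiguous automata with $v$ and $v'$ states differ on a word of length at most $v+v'$ (Stearns & Hunt, 1985). In the model of Goldman and Mathias, the target must be identified from every correctly labelled superset of its teaching set. Two distinct languages must then disagree on a word of one of their teaching sets. In both cases the scheme is separated. □

The same argument for deterministic automata gives Denis's theorem. Unambiguous automata can be exponentially smaller than deterministic ones.

### 6.2. Dependence on the reference machine

A scheme that is not separated may still be learnable for some machines. Optimal machines have been tailored in a similar way to study reductions to Kolmogorov complexity (Muchnik & Positselsky, 2002; Allender, Buhrman & Koucký, 2006).

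**Proposition 3.** *Consider a tame scheme and a computable map $\kappa$ on names with $L_{\kappa(r)}=L_r$. For some reference machine, an algorithm given $\delta$, a bound $l\ge|\kappa(r)|$ and examples from $\mu_r$ finds a name of $L_r$ in polynomial time, with probability at least $1-\delta$.*

**Proof:** Write $1^{|\kappa(r)|}0\kappa(r)=w_1\cdots w_j$, so that $j\le2l+1$. Put $\chi(x,r)=w_i$ if $r$ is a name and $x$ is the word $x_i$ of $L_r$ with $1\le i\le j$. Put $\chi(x,r)=0$ otherwise. This function is computable.

On program $0\pi$ or $10\pi$, the machine $V$ computes $x=U(\pi,r)$. It outputs $x$ if the length of its own program is congruent to $\chi(x,r)$ modulo 2, and diverges otherwise. It is a prefix machine with $K_V\le K+2$, and $K_V(x\mid r)\equiv\chi(x,r)\pmod2$.

The first $2l+2$ words of $L$ have length at most $g(l,0,2l+2)$ and probability $\Omega(l^{-2})$. With probability at least $1-\delta$, a polynomial sample shows all of them and estimates their probabilities with relative error at most $1/10$.

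If fewer than $2l+2$ words within this length bound appear, they form the whole of $L$. Otherwise the estimates determine each ratio $\mu_r(x_i)/\mu_r(x_0)$ exactly, because it is a power of two. For $1\le i\le j$ the parity of its exponent is $w_i$. The learner reads off $\kappa(r)$. □

Taking $\kappa$ to be the identity, we get a machine for which every context-free language is identified exactly, in time polynomial in the size and thickness of the Chomsky normal form grammar $r$.

**Theorem 3.** *For one reference machine, nondeterministic finite automata are both PACS learnable and PEC learnable from simple positive examples. For another reference machine they are neither.*

**Proof:** Equivalence of automata is decidable. Apply Proposition 3 with $\kappa(r)$ the first name of $L_r$. This gives PEC learnability. A PACS learner collects the positive examples it needs, using $\mathbf m_r(L)\ge1/c_0$, and outputs the empty language if too few appear.

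For the second machine, let $N_k\ge2^k$ be the product of the first $k$ primes. Put

$$Z_k=\{0^j:j=0\text{ or }N_k\nmid j\},\qquad L_k=0^*10\cup Z_k11,\qquad L'_k=0^*11\cup Z_k10.$$

Using one cycle for each prime, we get automata of size polynomial in $k$. Choose computable names $r_k,r'_k$ for $L_k,L'_k$, with increasing lengths as before.

Let $\phi_k$ exchange $0^j10$ and $0^j11$ for every positive multiple $j$ of $N_k$, and fix all other words. It maps $L_k$ onto $L'_k$ and preserves the first $N_k$ letters of every word. Define $W(\pi,r'_k)=\phi_k(U(\pi,r_k))$, and let $W$ agree with $U$ on all other conditions. The machine $W$ is optimal, because

$$K_W(x\mid r'_k)=K(\phi_k(x)\mid r_k)\le K(x\mid r'_k)+O(1).$$

Under $W$, the label and the first $N_k$ letters of an example have the same joint distribution for both targets. For fixed $\epsilon,\delta$ and large $k$, a polynomial-time learner therefore has the same output distribution on both, in either model. This rules out exact learning.

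The word $0^{N_k}10\in L_k\setminus L'_k$ is computable from either name. It thus has probability at least a constant $\epsilon_0>0$ under both $\mathbf m_{r_k}$ and $\mathbf m_{r'_k}$. No hypothesis has error below $\epsilon_0$ for both targets. PACS learning fails with $\epsilon<\epsilon_0$ and $\delta=1/4$. □

## 7. Learning context-free grammars from a samplable source

We now replace $\mathbf m_r$ by a distribution that penalizes running time, in the spirit of Ben-David et al. (1992) and Schmidhuber (2002).

**Definition 4.** A family of distributions $(\sigma_r)_{r\in\Sigma^*}$ on $\Sigma^*$ is a *samplable universal source* if it has the following two properties.

- **(S)** Some probabilistic algorithm, on input $r$, samples $\sigma_r$. For some nondecreasing polynomial $T$ and every $\eta>0$, it exceeds $T(|r|,1/\eta)$ steps with probability at most $\eta$.
- **(U)** For every probabilistic multitape Turing machine $G$ there is $c_G>0$ such that, for all $r,x$ and $t\ge1$,
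$$\sigma_r(x)\ge c_G\,t^{-1/4}\Pr[G(r)\text{ outputs }x\text{ within }t\text{ steps}].$$

**Example 1.** Choose $e,j\ge1$ with probability $2^{-e-j}$. Run the $e$-th probabilistic machine on $r$ for $16^j$ steps. Return its output, or the empty word if it has not halted. Property (S) holds because $e,j\le\log(4/\eta)$ with probability at least $1-\eta$. For (U), consider the least $j\ge1$ with $16^j\ge t$.

Call a scheme *enumerable* if, given $r$, $1^n$ and $x$, the first word $y\succeq x$ of $L_r^{\le n}$ can be found in polynomial time, or shown not to exist. Context-free grammars are enumerable. The usual parsing table decides whether $L_r$ meets $u\Sigma^j$, and this lets us build $y$ letter by letter.

**Theorem 4.** *Consider a samplable universal source and an enumerable scheme with lists, for instance the scheme of all context-free grammars. There is an algorithm that, given $l\ge|r|$, $\epsilon$, $\delta$ and examples from $\sigma_r$ conditioned on $L_r\ne\emptyset$, runs in time polynomial in $l$, $1/\epsilon$ and $\log(2/\delta)$. With probability at least $1-\delta$, it outputs a name $h$ with $\sigma_r(L_h\Delta L_r)\le\epsilon$.*

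Finding a counterexample to a wrong grammar may now be too slow for the source. We show instead that the source can imitate the learner. The learner can then generate unlabelled data itself and apply a standard selection rule for positive and unlabelled examples (Liu et al., 2002).

**Proof:** Constants in this proof may depend on the source. Let $\mu$ be $\sigma_r$ conditioned on $L$, so that $\mu\ge\sigma_r$ on $L$. Let $n=2^\nu$ be the least power of two with $n\ge\max(4,l,T(l,1/\epsilon))$. By (S), words longer than $n$ have total $\sigma_r$-probability at most $\epsilon$.

*Step 1: a list containing $r$.* Consider the following machine $G$ with input $r$. It guesses $\nu$ and $\beta$ in a self-delimiting code, each pair having probability $\Omega((\nu\beta)^{-2})$, and uses signatures with parameters $n$ and $b=2^\beta$. According to a coin toss, it chooses a random $i<M$ or a random $i\in\Gamma(r)$. With fair coins, each value can be given a constant fraction of its uniform probability. It then runs through $L^{\le n}$ and outputs $x_i$, if it reaches that word.

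Finding the primes by trial division, computing $i$ and listing at most $M$ words take $b^3(n\beta)^{O(1)}$ steps. By (U) there is a constant $c$, independent of $\nu$ and $\beta$, such that for $i<\min(M,|L^{\le n}|)$,

$$\sigma_r(x_i)\ge\frac{b^{-3/4}(n\beta)^{-c}}{M},\qquad\text{and}\qquad\sigma_r(x_i)\ge\frac{b^{-3/4}(n\beta)^{-c}}{s}\quad\text{if }i\in\Gamma(r).$$

Fix $\beta=c'\nu$, with $c'$ a constant integer so large that $b^{1/4}\ge8(n\beta)^c$. The two bounds are then at least $8/(bM)$ and $8/(bs)$, and $b,M$ are polynomial in $n$.

The learner runs $\mathcal F$ with length bound $n$, $\rho=1/(bM)$, $\theta=4/(bs)$ and failure probability $\delta/3$. Assume that this run succeeds. If it returns the table $L^{\le n}$, the learner outputs a name of the table, whose error is at most $\epsilon$. Otherwise,

$$\Gamma(r)\subseteq Y\subseteq Y^+,\qquad\text{where }Y^+=\{i<M:\mu(x_i)\ge2/(bs)\}.$$

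Let $H$ be the set of names in $D(Y)$. Then $r\in H\subseteq D(Y^+)$ and $|H|<8b$.

*Step 2: the source imitates every candidate.* Put $\eta=\epsilon/(64b)$ and $m=\lceil T(n,1/\eta)\rceil$. We claim that there is a constant $c''$ such that, with $\xi=(\eta/n)^{c''}$,

$$\sigma_h(E)\ge2\eta\ \Longrightarrow\ \sigma_r(E^{\le m})\ge\xi\qquad(h\in D(Y^+),\ E\subseteq\Sigma^*).\tag{7}$$

Let $G'$, on input $r$, guess $\nu$ and run $\mathcal F$ as above, but with $\theta=1/(bs)$ and failure probability $1/4$. It makes its own examples by sampling $\sigma_r$ and rejecting the words outside $L$. With probability at least $3/4$ it obtains a set $Y'\supseteq Y^+$, and $|Y'|\le bs$. It then chooses a random $h\in D(Y')$ and samples $\sigma_h$.

Since $\sigma_r(L)\ge\sigma_r(x_0)\ge1/(bM)$, the expected number of calls to the sampler needed for $Y'$ is polynomial in $n$. By Markov's inequality, a fixed polynomial number of calls suffices with probability at least $7/8$. By (S) and a union bound, these calls all take $n^{O(1)}$ steps with probability at least $7/8$.

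Given the right guess, $G'$ thus obtains $Y'\supseteq Y^+$ within $n^{O(1)}$ steps with probability at least $1/2$. Hence it selects any given $h\in D(Y^+)$ within $n^{O(1)}$ steps with probability $n^{-O(1)}$. If $\sigma_h(E)\ge2\eta$, the final sampling gives a word of $E^{\le m}$ within $m$ steps with probability at least $\eta$. Summing (U) over $E^{\le m}$ proves (7).

*Step 3: selection.* Let $\bar\sigma$ be the average of the $\sigma_h$ over $h\in H$. The learner can sample this distribution, and $\sigma_r\le8b\,\bar\sigma$ because $r\in H$.

The learner draws $\lceil\xi^{-1}\ln(24b/\delta)\rceil$ new positive examples. It discards each candidate that rejects one of length at most $m$. The name $r$ survives. If a candidate $h'$ has $\bar\sigma(L\setminus L_{h'})\ge2\eta$, then (7) applies to $E=L\setminus L_{h'}$ for some $h\in H$. With probability at least $1-\delta/3$, all such candidates are therefore discarded.

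Next the learner estimates $\bar\sigma(L_h)$ within $2\eta$ for every survivor $h$, with total failure probability $\delta/3$. This takes polynomial time: stopping each run of the sampler after $m$ steps causes a bias of at most $\eta$, and Hoeffding's inequality bounds the remaining error by $\eta$.

It outputs a survivor $h$ with the least estimate. Comparison with $r$ gives $\bar\sigma(L_h)\le\bar\sigma(L)+4\eta$. Hence

$$\bar\sigma(L_h\Delta L)=\bar\sigma(L_h)-\bar\sigma(L)+2\bar\sigma(L\setminus L_h)\le8\eta,$$

and $\sigma_r(L_h\Delta L)\le64b\eta=\epsilon$. □

The error counts both overgeneralization and undergeneralization. By (U), a machine $G$ that knows the target grammar and runs in time $t$ produces a mistake of the hypothesis with probability at most $\epsilon t^{1/4}/c_G$.

## 8. Conclusion

Up to a prescribed length, an efficient membership test is all that learning from simple positive examples requires. For tame schemes and unbounded lengths, machine-independent exact learning is possible precisely when distinct languages have short distinguishing words. For context-free grammars, approximate learning survives when the source of examples is itself efficient.

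Our learners are decoders, and we claim no cognitive plausibility for them. They show that the assumption that simple sentences are frequent lets a grammar, and the counterexamples to its rivals, pass through the frequencies of correct sentences. Learnability in this model is therefore not evidence that a class has any special linguistic structure.

Two questions remain. Does Theorem 4 hold for schemes that are not known to be enumerable, such as circuits? And is there a natural family of sources that supports Denis's recombination of frequent fragments while excluding the decoding of Section 4?
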